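# INVERTING WELL-CONDITIONED PIECEWISE AFFINE FUNCTIONS GIVEN BY CIRCUITS IS UEOPL-COMPLETE

Claude

*Autonomous unpublished manuscript*

We determine the complexity of inverting a piecewise affine function $f\colon R^n\to R^n$ whose values on a grid are given by a Boolean circuit, with $n$ part of the input. Finding a zero of $f$, or two points with the same image, is complete for the class UEOPL. So is the task of merely halving the residual, or else finding two points which show that $f$ is not bi-Lipschitzian with constant $n$. The reductions preserve the corresponding promises. Hence a polynomial-time method for such well-conditioned homeomorphisms would solve arbitrarily ill-conditioned ones exactly, as well as every $\mathbf P$-matrix linear complementarity problem, in polynomial time.

*Keywords:* Inverse function theorem; Piecewise affine function; Semismooth; Coherent orientation; Condition number; Unique end of potential line

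## 1 INTRODUCTION

This article is about the cost of computing the inverse that a nonsmooth inverse function theorem provides. In 1976, Clarke [7] obtained a Lipschitzian local inverse from the nonsingularity of every matrix in the generalized Jacobian. In 1996, Pang and Ralph [18] showed that two weaker conditions suffice for piecewise smooth functions: the limiting Jacobians have determinants of one sign, and the topological index is $\pm1$. In 2004, Gowda [11] proved that these two conditions characterize the semismooth functions having a semismooth local inverse. A uniform version of Clarke's condition leads to an efficient randomized algorithm (see Section 4). The other two theorems rest on degree theory and come with no such algorithm.

The question already arises in the motivating example of Ref. [11]. The linear complementarity problem with a $\mathbf P$-matrix amounts to inverting a piecewise affine homeomorphism [22]. Interior point methods solve it in time polynomial in the input length and in a condition measure of the matrix [16], but this measure can be exponentially large. One might therefore hope that bad conditioning is the only obstacle to inverting piecewise affine homeomorphisms.

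We show that, for functions given by circuits, good conditioning makes no difference. The relevant complexity class is UEOPL (unique end of potential line), introduced by Fearnley, Gordon, Mehta and Savani [10]. Informally, our results are as follows.

(a) Finding the exact zero of a piecewise affine homeomorphism, however badly conditioned, is a problem in UEOPL.

(b) Every problem in UEOPL reduces to finding $x$ with $\|f(x)\|\le\frac12\|f(0)\|$, where $f$ and $f^{-1}$ have Lipschitz constants at most $n$.

In both problems, a pair of points contradicting the hypothesis on $f$ is also accepted as an answer. Instances that keep their promise are mapped to instances that keep theirs.

Statement (a) comes from classical path following [15]. Statement (b) is our main contribution. Together they do for the inverse function theorem what Papadimitriou [19] did for Brouwer's theorem, and Fearnley, Goldberg, Hollender and Savani [9] for gradient descent. The complete problem exhibited in Ref. [10] is a discrete contraction problem, and we know of no earlier completeness result for inversion. The oracle lower bounds of Refs. [6,13,17] concern fixed points and stationary points, and involve no bound on an inverse.

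A long path is usually encoded in a continuous problem by running a tube along it [13]. This cannot work here, because the curve $f^{-1}([f(0),0])$ has length at most $n\|f(0)\|$. We use blocks of variables at geometrically decreasing scales instead. Each block jumps over a stretch of the path by calling twice on the next block. This recursion is Bennett's [2], and it was applied to line problems in Refs. [3,14]. Our task is to realize it by a homeomorphism of the whole space that can be evaluated without knowing the path, and whose Lipschitz constants do not multiply from block to block. We also borrow averaging over diagonal shifts [5], $\ell_1$-decoding [4], and the use of error-correcting codes to place vertices [21].

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Let $\mathbb T=R/Z$. Every self-map of a torus below is written as the identity plus a periodic term, and so is also a self-map of Euclidean space.

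### 2.1 Piecewise Affine Equations

A *grid function* $f\colon R^n\to R^n$ is specified by a Boolean circuit that computes the rational vector $f(v)-v$ from $v\in 2^{-p}Z^n/Z^n$. It is extended affinely to the simplices of the Freudenthal triangulation of mesh $2^{-p}$.

**DEFINITION 1** *Given a grid function $f$, the problem* ZERO *asks for a zero of $f$, or for two distinct points with the same image. The problem* HALVE *asks for a point $x$ with $\|f(x)\|\le\frac12\|f(0)\|$, or for two points that violate*

$$n^{-1}\|x-x'\|\le\|f(x)-f(x')\|\le n\|x-x'\|. \tag{1}$$

*Answers are rational points of polynomial length.*

A grid function satisfying (1) is a semismooth homeomorphism. By Theorem 3 of Ref. [11], it meets the orientation and index conditions at every point.

### 2.2 The Class UEOPL

**DEFINITION 2** [10] *An instance of* UniqueEOPL *consists of circuits $S,P\colon\{0,1\}^N\to\{0,1\}^N$ and $V\colon\{0,1\}^N\to\{0,\dots,2^k-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. A solution is a* terminal *string $x$, meaning $P(S(x))\ne x$, or one of the following* violations:

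(V1) *$x\ne S(x)$ with $P(S(x))=x$ and $V(S(x))\le V(x)$;*

(V2) *$x\ne0$ with $S(P(x))\ne x$;*

(V3) *$x\ne y$ with $S(x)\ne x$, $S(y)\ne y$, and either $V(x)=V(y)$ or $V(x)<V(y)<V(S(x))$.*

*The class* UEOPL *consists of the search problems that reduce to this one in polynomial time.*

By padding, we assume that $N$ is large, that $k\le N$, and that the circuits have size polynomial in $N$. From now on, "polynomial" means bounded by a fixed polynomial in $N$. A rational number in $(0,1]$ of polynomial length is *admissible* if its reciprocal is polynomial.

Call $x$ a *checkpoint at time $i$* if $V(x)\le i$ and either $x$ is terminal or $V(S(x))>i$. A *defect* is a violation, or a pair of distinct checkpoints at the same time. We note the following.

- A checkpoint at time $2^k$ is terminal.
- The string $0$ is a checkpoint at time $0$ unless it satisfies (V1). We assume that it is one.
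- Every defect gives a solution, since two nonterminal checkpoints at the same time satisfy (V3).
- If there is no violation, then each time has exactly one checkpoint. Indeed, iterating $P$ leads from any checkpoint back to $0$, and $V$ increases along the line from $0$.

The problem END-OF-LINE [19] gives circuits for a directed graph with all in-degrees and out-degrees at most one, together with a source. It asks for another endpoint of a path.

**PROPOSITION 1** *Let $x$ be a checkpoint at time $i$, and let $i'>i$. Either $x$ is a checkpoint at time $i'$, or one can construct in polynomial time an instance of* END-OF-LINE *each of whose solutions gives a checkpoint at time $i'$ or a defect. When $i'=i+1$, this instance can be solved at once.*

*Proof* Draw an edge from $y$ to $S(y)$ when $P(S(y))=y$ and $\max\{i,V(y)\}<V(S(y))\le i'$. No edge enters $x$. If none leaves it, then $x$ is a checkpoint at time $i'$. Otherwise we take $x$ as the source.

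The last vertex of any path is a checkpoint at time $i'$ or satisfies (V1). Let $y\ne x$ be the first vertex of a path. If $V(y)\le i$, then $y$ is a second checkpoint at time $i$. If not, then $y$ satisfies (V2) or $P(y)$ satisfies (V1). When $i'=i+1$, the path from $x$ has one edge. ■

We use the following theorem of Rubinstein [20].

- There is an absolute constant $c_0>0$ such that END-OF-LINE reduces in polynomial time to finding $\eta$ with $|\varphi(\eta)-\eta|\le c_0$. Here $\varphi\colon[0,1]^m\to[0,1]^m$ is computable in polynomial time and is $c_0^{-1}$-Lipschitzian in the maximum norm.

By adding idle coordinates, we use the same polynomial $m$ for all instances arising from Proposition 1.

### 2.3 Tame Maps

A map is *tame* if it is $C^2$, has polynomially bounded first and second derivatives, and can be evaluated at rational points to any precision in polynomial time.

**PROPOSITION 2** *Let $G$ be a function of polynomially many variables from $\mathbb T$ or $R$. Suppose that $|G|\le1$ and that $G$ is computable in polynomial time at rational points. For admissible $r$, there is a tame function whose value at each point is a convex combination of values of $G$ within distance $r$ of that point.*

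*Proof* Let $d$ be the number of variables, and assume that $1/r$ is an integer. Consider the $d+1$ cubical grids of mesh $r$ shifted diagonally by multiples of $r/(d+1)$. Give each cell a piecewise polynomial $C^2$ product bump, supported in its interior and equal to one at distance at least $r/(2d+2)$ from its boundary.

Each coordinate of a point is closer than this to the walls of at most one grid. Hence some bump equals one at the point, and at most $d+1$ are nonzero. Average the values of $G$ at the cell centers, using the bumps as weights. ■

We call this *smoothing at radius $r$*. It supplies the cutoff functions used below.

### 2.4 Coordinates Near the Origin of a Torus

Fix $\beta=10^{-14}$. We need a rational $B\times km$ matrix $E$, with $B$ polynomial, such that for every unit vector $c$,

$$\frac1B\sum_i(Ec)_i^2=1,\qquad \frac1B\sum_i(Ec)_i^4\le3,\qquad \#\{i:|(Ec)_i|\le\beta/4\}\le\frac{\beta B}2. \tag{2}$$

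Take an explicit four-wise independent family of sign vectors of polynomial size [1]. Let the rows of $E$ be all the sums $(v_1+\dots+v_{\nu^2})/\nu$ of members of this family. The first two properties follow by expanding the powers. The third follows from the Berry–Esseen theorem when the constant $\nu$ is large.

By repeating rows, we assume that $B>N/\beta^2$ and that $\beta^4B/256$ is an integer. We split $c\in R^{km}$ into blocks $c_1,\dots,c_k\in R^m$, and write $E_1$ for the first $m$ columns of $E$.

For $z\in\mathbb T^B$, put $\|z\|_*=B^{-1/2}\operatorname{dist}(z,Z^B)$, using Euclidean distance. When $\|z\|_*<1/100$, consider

$$c\longmapsto\frac1{4\pi^2B}\sum_i\bigl(1-\cos2\pi(z-Ec)_i\bigr)\qquad(\|c\|\le1/50).$$

By (2) and the Cauchy–Schwarz inequality, the Hessian is within $2\pi\sqrt3\,\|z-Ec\|_*<1/2$ of the identity. The gradient at $0$ has norm at most $\|z\|_*$. So there is a unique critical point $c(z)$, and $\|c(z)\|\le2\|z\|_*$. Gradient descent and implicit differentiation show that $c(z)$ is tame. Put $s(z)=z-Ec(z)$ and

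$$\rho_j=10^{j-7},\qquad Z_j=\{z:\|s(z)\|_*\le\rho_j,\ \|c(z)\|\le\rho_j\}\qquad(1\le j\le4).$$

Then the following hold.

- If $\|z\|_*\le2\sqrt\beta$, then $z\in Z_1$.
- If $z\in Z_4$ and $\|c'\|\le\rho_4$, then $c(s(z)+Ec')=c'$. In particular, a variation $\delta z=E\lambda$ gives $\delta s=0$ and $\delta c=\lambda$.

Here and below, $\delta$ denotes a first-order variation.

Fix a tame nonincreasing $\vartheta$ with $\vartheta=1$ on $[0,2]$, $\vartheta=0$ on $[9,\infty)$, and $|(t\vartheta(t))'|\le1$. For $j\le3$, let $\chi_j$ be the product of $\vartheta(\|c\|/\rho_j)$ with a cutoff in $s$ that equals $1$ for $\|s\|_*\le2\rho_j$ and $0$ for $\|s\|_*\ge9\rho_j$. Extending $\chi_j$ by zero, we define on $\mathbb T^B$

$$\gamma=\chi_1c,\qquad \bar c=\chi_3c,\qquad \Theta_L(z)=z+\bigl(e^{-L\chi_2(z)}-1\bigr)E_1c_1(z)\quad(0\le L\le N).$$

The function $\gamma$ vanishes outside $Z_2$, and the choice of $\vartheta$ gives

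$$\|\delta\gamma\|\le\|\lambda\|\quad\text{whenever }\delta z=E\lambda. \tag{3}$$

On $Z_2$, the map $\Theta_L$ multiplies $c_1$ by $e^{-L}$ and fixes $s,c_2,\dots,c_k$.

**PROPOSITION 3** *The map $\Theta_L$ is a diffeomorphism. For a polynomial $M$, its first derivatives in $(z,L)$ are bounded by $M$, and those of its inverse by $Me^L$. If $\delta(\Theta_L(z))=E\lambda$, then $\delta z=E\lambda+E_1\xi$ with*

$$\|\xi\|\le M\bigl(e^L\|\lambda_1\|+|\delta L|+\iota\|\lambda\|\bigr), \tag{4}$$

*where $\iota=0$ if $z\in Z_2$ and $\iota=1$ otherwise.*

*Proof* With the other coordinates fixed, the map is $c_1\mapsto\tilde c_1=e^{-L\chi_2}c_1$. It is radial and strictly increasing along rays. The gradient of $\chi_2$ in $c_1$ has the form $-tc_1$ with $t\ge0$. Hence

$$(I+Lt\,c_1c_1^T)\,\delta c_1=e^{L\chi_2}\delta\tilde c_1+(\chi_2\,\delta L+L\,\delta'\chi_2)\,c_1,$$

where $\delta'\chi_2$ is the variation due to the other coordinates. The matrix on the left has an inverse of norm at most one, and $\delta'\chi_2=0$ on $Z_2$. The bounds follow. ■

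### 2.5 Moving Around a Set of Large Codimension

Let $q=\beta B$. Let $\Sigma\subset\mathbb T^B$ be the set of points with at least $q$ coordinates equal to $1/2$. The distance $\Delta(u)$ from $u$ to $\Sigma$, in the maximum norm, is the $q$th smallest of the distances from $u_i$ to $1/2$.

**PROPOSITION 4** *For admissible $r$, there is a tame function $\psi_r(u,b)\in[0,1]$, defined for $u\in\mathbb T^B$ and $|b|\le1$, such that*

(i) *$\psi_r=1$ if $\Delta(u)\le r$;*

(ii) *$\psi_r=0$ unless $\Delta(u+tb)\le2r$ for some $|t|\le7$;*

(iii) *the derivative of $\psi_r(\cdot,b)$ along the vector $b$ is at most $1/3$ in absolute value.*

*Proof* Let $\psi^0(u,b)$ be the positive part of

$$\max_t\ \min\{1,\ 7/2-2\Delta(u+tb)/r,\ (6-|t|)/4\}.$$

It is computable, because the expression is piecewise linear in $t\in[-6,6]$ with polynomially many pieces. Replacing $u$ by $u+b$ changes $\psi^0$ by at most $1/4$. Smoothing at radius $r/1000$ gives $\psi^1$ with $|\psi^1-\psi^0|\le0.014$.

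Let $\psi_r$ be the average of $\psi^1(u+jb/K,b)$ over $j=1,\dots,K$. Then (i) and (ii) hold. The derivative in (iii) is a Riemann sum for $\psi^1(u+b,b)-\psi^1(u,b)$, so (iii) holds for a large polynomial $K$. ■

A continuous displacement cannot move every point of the torus off $\Sigma$. The next result gives one whose failures are as hard to find as a solution of END-OF-LINE.

**PROPOSITION 5** *For admissible $r<1/4$, there is an admissible $r'$ with the following property. From an instance in Proposition 1, one can construct a tame $h\colon\mathbb T^B\to R^m$ with $|E_1h|\le r$, such that any rational $u$ with $\Delta(u+E_1h(u))\le r'$ gives a solution of the instance in polynomial time.*

*Proof* Let $\varphi$ be the associated fixed point problem, and put $q_0=\beta^4B/256$. We first describe one stage. It has a radius $\sigma$ and an integer $l\ge q$.

Choose an admissible $\tau$ with $|E_1\xi|\le\sigma/4$ whenever $|\xi|\le\tau$. For $v\in\mathbb T^B$, let $I(v)$ be the set of coordinates within $\sigma/2$ of $1/2$. By linear programming, compute a minimizer $\zeta(v)$ of

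$$\sum_{i\in I(v)}|v_i-1/2-(E_1\zeta)_i|.$$

Apply $\varphi$ to the projection of $\zeta(v)/\tau$ onto $[0,1]^m$. Smooth the resulting function of $v$ at a radius $\sigma'\le\sigma/8$ to obtain $\eta(v)\in[0,1]^m$. The stage replaces $v$ by $v-\tau E_1\eta(v)$.

Suppose that fewer than $l+q_0$ coordinates of $v$ are within $\sigma$ of $1/2$, while a set $I'$ of $l$ coordinates of the new point are within $\sigma'$ of $1/2$. We claim that $\eta(v)$ solves the fixed point problem.

Let $v'$ be a point used in the smoothing. Then $I'\subseteq I(v')$, and $I(v')\setminus I'$ has fewer than $q_0$ elements. Put $\xi=\zeta(v')-\tau\eta(v)$. Comparing the minimizer with $\tau\eta(v)$ gives

$$\sum_{I'}|(E_1\xi)_i|\le4\sigma'B+\sum_{I(v')\setminus I'}|(E_1\xi)_i|.$$

By (2), the left side is at least $\beta^2B\|\xi\|/8$, and the last sum is at most $\beta^2B\|\xi\|/16$. Thus $\|\xi\|\le64\sigma'/\beta^2$. So $\eta(v)$ is an average of values of $\varphi$ at points within $64\sigma'/(\beta^2\tau)$ of $\eta(v)$. This proves the claim for a small admissible $\sigma'$.

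Now apply stages with $l=B,B-q_0,\dots,q$. Start with $\sigma=r$, and use the $\sigma'$ of each stage as the next $\sigma$. The number of stages is an absolute constant. Hence the total displacement $E_1h$ is tame, and the last radius $r'$ is admissible. If $\Delta(u+E_1h(u))\le r'$, the claim applies to the first stage whose output has $l$ coordinates within $\sigma'$ of $1/2$. ■

Finally, fix a prime $\ell\in[B,2B]$. Let $\mathrm{Enc}\colon\{0,1\}^N\to\{0,\dots,\ell-1\}^B$ be the Reed–Solomon encoding by polynomials of degree less than $N$. Since $q>\sqrt{NB}$, the algorithm of Guruswami and Sudan [12] lists in polynomial time all strings whose codewords agree with a given word in at least $q$ places.

## 3 A WELL-CONDITIONED DIFFEOMORPHISM FOR A POTENTIAL LINE

Consider an algorithm that tests various pairs $(i,x)$ to see whether $x$ is a checkpoint at time $i$. A sequence of strings $X=(x_0,\dots,x_{2^k})$ is *compatible* with a run if, for every tested pair, $x_i=x$ holds exactly when the test succeeds. When the instance has no violation, its sequence of checkpoints is compatible with every run.

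**THEOREM 1** *Given an instance of* UniqueEOPL, *let $n_0=(k+1)B$. There is a polynomial $\kappa_0$, and for every sequence $X$ there is a $C^2$ diffeomorphism $F_X$ of $R^{n_0}$, such that the following hold.*

(a) *$F_X-\mathrm{id}$ is $Z^{n_0}$-periodic, and its second derivatives are bounded by $2^{\mathrm{poly}(N)}$.*

(b) *$F_X$ and $F_X^{-1}$ are $\kappa_0$-Lipschitzian.*

(c) *There is a polynomial-time algorithm, not given $X$, that takes a rational point and a precision and returns a defect or a vector. The vector is the value of $F_X$ at that point, to that precision, for every $X$ compatible with the run.*

(d) *If a vector is returned and, for some compatible $X$, the first $B$ coordinates $a$ of the value satisfy $\|a\|_*\ge1/5$, then the run has found a terminal string.*

*Proof* We construct $F_X$ in Steps 1–3, prove (b) in Steps 4 and 5, and prove (c) and (d) in Step 6.

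*Step 1: A map that moves a codeword.* Fix an admissible $r\le\rho_1$. Let $r'\le r/100$ be supplied by Proposition 5 for the radius $r/40$, and put $r''=r'/(10^4\ell)$. For a string $x$, put $w=w(x)=100r''\,\mathrm{Enc}(x)$, so that $|w|\le r'/100$. Given $|b|\le r/20$ and $\theta\in[0,1]$, define $\Phi$ by

$$v=u+\psi_{r/10}(u,b)\bigl[1-\psi_{r''}(u-w,b)\bigr]b,\qquad \Phi(u)=v-\psi_{r'/10}(v,\theta w)\,\theta w.$$

Each of these two maps moves points along parallel lines, with derivative at least $1/3$ along them. So $\Phi$ is a tame diffeomorphism whose inverse has polynomially bounded derivative. It has the following properties.

(P1) $\Phi(u)=u$ if $\Delta(u)\ge r$.

(P2) $\Phi(u)=u-\theta w$ if $\Delta(u-w)\le r''$.

(P3) From $(u,b)$ one can compute a list containing every $x$ such that $\Delta(u+tb-w(x))\le2r''$ for some $|t|\le7$. If $x$ is not on the list, and either $\theta=0$ or $\Delta(u+b)\ge r'/2$, then $\Phi(u)=u+\psi_{r/10}(u,b)\,b$.

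Properties (P1) and (P2) follow from Proposition 4. To form the list in (P3), let $t$ run through a grid of mesh $r''$. Round the coordinates of $u+tb$, less $1/2$, to multiples of $100r''$, and list decode.

If $x$ is not listed, then $v=u+\psi_{r/10}(u,b)b$. Either $v=u+b$, or $\Delta(u)>r/10$ and hence $\Delta(v)\ge r/20$. So $\Delta(u+b)\ge r'/2$ implies $\Delta(v)\ge r'/2$, and then $\psi_{r'/10}(v,\theta w)=0$. This proves (P3). Note that its formula does not involve $x$.

*Step 2: One level.* A level has a *label*, which is a dyadic interval $[i,i'']$ of times with midpoint $i'$. It also has a parameter $\alpha\in[0,1]$, which lets us switch it off before its label changes.

Fix tame functions $\theta_1,\dots,\theta_4$ of $\alpha$ that rise from $0$ to $1$, in this order, on four disjoint closed subintervals of $(0,1)$. Use Step 1 twice, with $\theta=\theta_3$: first with $r_1=\rho_1$ and the string $x_{i'}$, and then with $r_2=r_1''/20$ and the string $x_{i''}$. This gives $w_l$ and $\Phi_l$ for $l=1,2$.

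For $C\in R^m$, let the vector $b_l$ in $\Phi_l$ be a tame coordinatewise truncation of $\theta_2E_1C$. We require $|b_l|\le r_l/20$, and $b_l=\theta_2E_1C$ when $|\theta_2E_1C|\le r_l/30$.

Let $R$ apply to every coordinate a tame circle diffeomorphism with derivative at least $\sqrt\beta$. We choose it to send all points at distance at least $r_2''/2$ from $1/2$ to within $\sqrt\beta/2$ of $0$. Put

$$\Psi(u,C)=R\bigl(\Phi_1(w_1+\Phi_2(u-w_1))\bigr).$$

For fixed $C$ and $\alpha$, this is a diffeomorphism of $\mathbb T^B$. Define

$$\Delta_1=\frac{\Delta(u-w_1)}{r_1''},\qquad \Delta_2=\frac{\Delta(u-w_1-w_2)}{r_2''},$$

$$Q_t=\Bigl\{|\Delta_1-\tfrac12|\le\tfrac t{10}\Bigr\}\cup\Bigl\{\Delta_2\le\tfrac12+\tfrac t{10}\Bigr\}.$$

Note that $\Delta_2\le2$ implies $\Delta_1<1/20$. We record two facts.

(L1) $\Psi(u,C)$ does not depend on $C$ if $u\in Q_4$ or $\theta_2=0$.

(L2) If $\theta_3=1$ and $\Delta_2>1/2$, then $\|\Psi(u,C)\|_*\le\sqrt\beta$ for every $C$.

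The first follows from (P1) and (P2). For the second, $R^{-1}\Psi$ translates $\{\Delta_2\le1/2\}$ onto $\{\Delta\le r_2''/2\}$. By injectivity, the image of any other point has fewer than $q$ coordinates within $r_2''/2$ of $1/2$. Applying $R$ gives (L2).

Let $h_1$ and $h_2$ come from Propositions 1 and 5, applied to $(x_i,i,i')$ with radius $r_1/40$ and to $(x_{i'},i',i'')$ with radius $r_2/40$. We take $h_l=0$ if the starting string is not a checkpoint at its time, or is already one at the later time.

By smoothing functions of $\Delta_1$ and $\Delta_2$ at radius $r_2''/1000$, choose tame functions $g$, $\mu$ and $A$ of $u$, with $\|g\|\le\rho_1$ and $\mu,A\in[0,1]$, as follows.

- $g=0$ near $Q_3$. Outside $Q_4$, we have $g=h_1(u)$ where $\Delta_1>1/2$, and $g=h_2(u-w_1)$ where $\Delta_1<1/2$.
- $\mu=0$ near $Q_2$, and $\mu=1$ outside $Q_3$.
- $A=0$ near $\{\Delta_1=1/2\}$, and $A=1$ where $|\Delta_1-1/2|\ge1/10$.

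*Step 3: The diffeomorphism.* The inputs are $u_0,\dots,u_k\in R^B$. Level $0$ has label $[0,2^k]$ and $\alpha_0=1$. If level $j$ has label $[i,i'']$, then level $j+1$ has parameter

$$\alpha_{j+1}=\theta_1(\alpha_j)A(u_j).$$

Its label is $[i,i']$ if $\Delta_1(u_j)>1/2$, and $[i',i'']$ otherwise.

Let $\epsilon$ be a small admissible power of two. Choose $L_0=O(\log N)$ such that $|e^{-L_0}E_1c_1|\le r_2'/20$ on $Z_1$. Put $L=(1-\theta_4)L_0+\theta_4\log\epsilon^{-2}$. At level $j$, define the matrix $J$ by

$$J(c_1,\dots,c_k)=(0,c_1,\dots,c_j,0,\dots,0).$$

Set $a_k=u_k$. For $j=k-1,\dots,0$, write $u=u_j$ and $z=a_{j+1}$, and use the data of level $j$ to define

$$\tilde z=\Theta_L(z)+\theta_2E_1g(u), \tag{5}$$

$$a_j=\Psi(u,\bar c_1(\tilde z))+\epsilon\,\theta_2\,\mu(u)\,EJ^T\bar c(\tilde z), \tag{6}$$

$$y_{j+1}=\tilde z-\epsilon^{-1}EJ\gamma(a_j). \tag{7}$$

With $y_0=a_0$, let

$$F_X(u_0,\epsilon u_1,\dots,\epsilon^ku_k)=(y_0,\epsilon y_1,\dots,\epsilon^ky_k).$$

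Equation (5) compresses one block of the coordinates of $z$ and writes $g(u)$ into it. Equation (6) reads this value back. The two terms containing $J$ will prevent the compressions from accumulating in the inverse.

Below, $M$ denotes various polynomial bounds that do not depend on $\epsilon$. (Factors of $L=O(\log N)$ are bounded by $N$.) We choose $\epsilon$ so that $M\sqrt\epsilon\le1/k$ for the finitely many bounds that occur, and so that $e^{L_0}\le\epsilon^{-2}$.

When $\alpha_j$ is near zero, all $\theta_l$ vanish. Then neither level $j$ nor any deeper level depends on its label. Labels change only where the corresponding parameter vanishes locally, so $F_X$ is $C^2$. Item (a) follows.

To invert $F_X$, start from $a_0=y_0$. Given $a_j$, equation (7) determines $\tilde z$. The right side of (6) is a $C^1$-small perturbation of a diffeomorphism in $u$. So (6) determines $u$, with inverse derivative at most $M$. Then (5) determines $a_{j+1}$, and $u$ determines the next label and parameter. Thus $F_X$ is a diffeomorphism.

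By (L2) and the smallness of $\epsilon$, for $j<k$ we have

$$\alpha_j=1\ \text{ and }\ a_j\notin Z_1\quad\Longrightarrow\quad\Delta_2(u_j)\le1/2. \tag{8}$$

Also, if $z\in Z_2$, then $\tilde z\in Z_3$ and

$$\bar c(\tilde z)=\bigl(e^{-L}c_1(z)+\theta_2g(u),\ c_2(z),\dots,c_k(z)\bigr). \tag{9}$$

*Step 4: The derivative of $F_X$.* Take a variation with $|\delta u_j|\le\epsilon^{-j}$ for all $j$. Since $|\delta\alpha_{j+1}|\le M(|\delta\alpha_j|+|\delta u_j|)$, induction gives $|\delta\alpha_j|\le\epsilon^{-j}$. Put $\Omega_j=\|\delta c(a_j)\|$ if $\alpha_j=1$ and $a_j\in Z_1$, and $\Omega_j=0$ otherwise.

If $\theta_2=0$ or $u_j\in Q_2$, then (L1) and the choice of $\mu$ give $|\delta a_j|\le M\epsilon^{-j}$. Otherwise $\alpha_{j+1}=1$, and there are two cases.

*Case 1.* Suppose $z\notin Z_1$. By (8), either $u_{j+1}\in Q_2$ or $j+1=k$. So $|\delta z|\le M\epsilon^{-j-1}$, and hence $|\delta a_j|\le M\epsilon^{-j-1}$.

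*Case 2.* Suppose $z\in Z_1$. By (6) and (9),

$$\bigl|\delta a_j-\epsilon\theta_2\mu EJ^T\delta c(z)\bigr|\le Me^{-L}\Omega_{j+1}+M\epsilon^{-j}.$$

When $\alpha_j=1$, we have $e^{-L}=\epsilon^2$. Since $\|J^T\|\le1$, in all cases

$$\Omega_j\le\epsilon(1+M\epsilon)\,\Omega_{j+1}+M\epsilon^{-j-1}.$$

As $\Omega_k\le M\epsilon^{-k}$ and $(1+M\epsilon)^k\le e$, each $\epsilon^j\Omega_j$ is polynomial. The estimates above then bound $\epsilon^j|\delta a_j|$ by a polynomial. Equations (5) and (7) do the same for $\epsilon^j|\delta y_j|$.

*Step 5: The derivative of $F_X^{-1}$.* Take a variation with $|\delta y_j|\le\epsilon^{-j}$ for all $j$. By (5) and (7), we can write

$$\delta a_j=\delta y_j+E\lambda_j,$$

where only the first $j$ blocks of $\lambda_j$ can be nonzero. In particular, $J^TJ\lambda_j=\lambda_j$. Define

$$W_j=\omega_j\|\lambda_j\|+\sqrt\epsilon\,|\delta\alpha_j|,\qquad
\omega_j=\begin{cases}1&\text{if }a_j\in Z_2,\\ \sqrt\epsilon&\text{if }a_j\notin Z_2,\ \alpha_j<1,\\ 0&\text{if }a_j\notin Z_2,\ \alpha_j=1.\end{cases}$$

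The triple $(\delta u_j,\lambda_{j+1},\delta\alpha_{j+1})$ depends linearly on $(\delta y_j,\delta y_{j+1},\lambda_j,\delta\alpha_j)$. The first two arguments contribute at most $M\epsilon^{-j-3}$. We now estimate the contribution of the last two, which we write as $\lambda$ and $\delta\alpha$.

For this contribution, (7) gives $\delta\tilde z=\epsilon^{-1}EJ\,\delta\gamma$. Here $\|\delta\gamma\|\le\|\lambda\|$ by (3), and $\delta\gamma=0$ if $a_j\notin Z_2$. With $\iota$ as in Proposition 3, put

$$\Lambda=\|\lambda\|+|\delta\alpha|+\iota\,\epsilon^{-1}\|\delta\gamma\|.$$

If $z\in Z_2$, then $\delta\bar c(\tilde z)=\epsilon^{-1}J\,\delta\gamma$, whose first block is zero. Therefore (6), followed by (4) and (5), gives

$$|\delta u|+|\delta\alpha_{j+1}|\le M\Lambda,\qquad
\|\lambda_{j+1}\|\le\epsilon^{-1}\|\delta\gamma\|+M\Lambda+Me^L\|\delta(\theta_2g)\|. \tag{10}$$

We claim that the last term can be absorbed into $M\Lambda$ unless $\omega_{j+1}=0$. This is clear if $\theta_4=0$, since then $e^L\le M$. It is also clear if $u\in Q_3$, since then $g$ vanishes near $u$.

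In the remaining case, $\theta_1,\theta_2,\theta_3,\mu$ and $A$ are locally equal to one. Hence $\alpha_{j+1}=1$, and $a_j\in Z_1$ by (L2), so that $\delta\gamma=\lambda$. If $z\notin Z_2$, then $\omega_{j+1}=0$. If $z\in Z_2$, the variation of $\tilde z$ changes the right side of (6) by exactly

$$\epsilon EJ^T(\epsilon^{-1}J\lambda)=E\lambda=\delta a_j.$$

Thus $\delta u=0$, and the last term of (10) vanishes. This proves the claim.

We now consider the three values of $\omega_j$.

- If $\omega_j=1$, the contribution to $W_{j+1}$ is at most $\epsilon^{-1}\|\lambda\|+M(\|\lambda\|+|\delta\alpha|)$ when $z\in Z_2$. It is at most $M\sqrt\epsilon\,(\epsilon^{-1}\|\lambda\|+|\delta\alpha|)$ when $z\notin Z_2$.
- If $\omega_j=\sqrt\epsilon$, then $\delta\gamma=0$, and the contribution is at most $M(\|\lambda\|+|\delta\alpha|)$.
- If $\omega_j=0$, then $\delta\gamma=0$. By (8), the functions $g$ and $A$ are locally constant, as are all the $\theta_l$. So the contributions to both $\lambda_{j+1}$ and $\delta\alpha_{j+1}$ are zero.

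Adding the contribution of the output variations, we obtain

$$W_{j+1}\le\epsilon^{-1}(1+M\sqrt\epsilon)\,W_j+M\epsilon^{-j-3}.$$

Since $W_0=0$ and $M\sqrt\epsilon\le1/k$, each $\epsilon^jW_j$ is polynomial. By (10) and the third case above,

$$\|\lambda_{j+1}\|\le M\epsilon^{-4}W_j+M\epsilon^{-j-3}.$$

So $\epsilon^j\|\lambda_j\|$ and $\epsilon^j|\delta\alpha_j|$ are polynomial, and therefore so is $\epsilon^j|\delta u_j|$. This proves (b).

*Step 6: Evaluation.* The algorithm tests every candidate string that it produces, and stops if it meets a defect. Suppose that it does not stop, and let $X$ be compatible with the run. Every checkpoint found is then the corresponding entry of $X$. Conversely, an entry of $X$ that appears on a list for its time is found.

The first pass goes through $j=0,\dots,k-1$, with $x_i$ known at each level. It applies (P3) with $b=0$ to $u_j$, and so finds $x_{i'}$ if $\Delta_1\le2$. Having found $x_{i'}$, it finds $x_{i''}$ in the same way if $\Delta_2\le2$.

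If one of these strings is not found, the corresponding $\Delta_l$ exceeds $2$, and the cutoffs do not depend on that string at $u_j$. Thus $g$, $\mu$, $A$ and the next label can be computed. If the next label is $[i',i'']$, then $\Delta_1\le1/2$, so its starting checkpoint is known. At level $k-1$, we also obtain $x_{i'}$ and $x_{i''}$ directly from Proposition 1. By (8), this pass has the following property for $j<k$:

$$\text{if }\alpha_j=1\text{ and }a_j\notin Z_1,\text{ then level }j\text{ has found }x_{i''}. \tag{11}$$

Taking $j=0$ proves (d).

The second pass evaluates (5)–(7) for $j=k-1,\dots,0$. Only $\Psi$ needs an explanation. We test the list in (P3) for $(u,b_1)$. If $\Delta(u+E_1h_1(u))\le r_1'$, we use Propositions 1 and 5 to obtain $x_{i'}$. Once $x_{i'}$ is known, we make the same two attempts to obtain $x_{i''}$ from $u-w_1$, using $b_2$ and $h_2$.

Suppose that $x_{i'}$ is still unknown. Then $j<k-1$ and $\Delta_1>2$. So $\Phi_2$ acts trivially, $g=h_1(u)$, and $A=1$. If $\theta_3=0$, then (P3) evaluates $\Phi_1(u)$.

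If $\theta_3>0$, then $\theta_1=\theta_2=1$, and level $j+1$ has parameter $1$ and label $[i,i']$. That level has not found $x_{i'}$, so $z\in Z_1$ by (11). By (9), the vector $b_1$ is within $r_1'/20$ of $E_1h_1(u)$. Since $\Delta(u+E_1h_1(u))>r_1'$, we get $\Delta(u+b_1)\ge0.9\,r_1'$. Again (P3) evaluates $\Phi_1(u)$.

Suppose next that $x_{i'}$ is known but $x_{i''}$ is not. If $\Delta_1\ge1/20$, then $\Phi_2$ acts trivially. Otherwise $\Delta_2>2$, $g=h_2(u-w_1)$, $A=1$, and the next label is $[i',i'']$. The preceding argument then evaluates $\Phi_2(u-w_1)$.

The margin between $0.9\,r_l'$ and $r_l'/2$ lets us use rational approximations to $b_l$. Each level magnifies errors by a polynomial factor, so polynomially many extra bits suffice. This proves (c). ■

## 4 COMPLETENESS THEOREMS

**THEOREM 2** *The problems* ZERO *and* HALVE *are* UEOPL*-complete. The reductions have the following properties.*

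(i) *An injective grid function gives an instance of* UniqueEOPL *with no violation.*

(ii) *An instance of* UniqueEOPL *with no violation gives a grid function satisfying* (1) *everywhere.*

*Proof* Every answer to ZERO is an answer to HALVE. So two reductions suffice.

*Step 1: From* UniqueEOPL *to* HALVE. Append identity coordinates to $F_X$ until the dimension $n$ is at least $2\kappa_0$. Choose a large polynomial $p$. Consider any piecewise affine interpolant of mesh $2^{-p}$ whose vertex values are within $2^{-2p}$ of those of $F_X$. By Theorem 1(a), its Jacobian is within $1/(2\kappa_0)$ of $F_X'$ on every simplex. By Theorem 1(b), it satisfies (1).

Define $\hat f$ at the vertices, modulo $Z^n$, by the algorithm of Theorem 1(c) with precision $2^{-2p}$. Put $\hat f(v)=v$ if a defect is returned. Obtain $y^*$ from $\hat f(0)$ by rounding its first $B$ coordinates to $Z+1/2$. Then $f=\hat f-y^*$ is a grid function with $\|f(0)\|\le\sqrt B/2$. If the instance has no violation, its sequence of checkpoints is compatible with all the runs. This gives (ii).

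Given an answer to HALVE, run the algorithm at $0$ and at the vertices of the simplices containing the one or two answer points. If these runs together reveal a defect, we have a solution.

Otherwise some $X$ is compatible with all of them. Indeed, take the checkpoint found at each time where there is one, and an untested string at every other time. On the simplices in question, $\hat f$ agrees with an interpolant of $F_X$ as above. So the answer cannot violate (1), and it must be a point $x$ with $\|f(x)\|\le\sqrt B/4$.

The first block $a$ of $\hat f(x)$ then has $\|a\|_*\ge1/4$. Hence Theorem 1(d) applies at a vertex of the simplex of $x$, and gives a terminal string.

*Step 2: From* ZERO *to* UniqueEOPL. Call two distinct points with the same image a *collision*. Take a simplex $\sigma_0$ at the origin, and let $y_0$ be the image of its barycenter. If $f$ is singular on $\sigma_0$, or if $y_0=0$, we have an answer. Otherwise put

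$$y(t)=(1-t)y_0+(\tau,\tau^2,\dots,\tau^n)\qquad(0\le t\le1).$$

The displacement $f-\mathrm{id}$ is at most exponential in the input length. So we need only consider simplices with descriptions of polynomial length.

Choose $\tau>0$ of polynomial length and so small that every nonzero affine function with coefficients of the relevant polynomial length has a constant nonzero sign on $\{(\tau',\dots,\tau'^n):0<\tau'\le\tau\}$. Then $y(0)$ is interior to $f(\sigma_0)$. Moreover, for each simplex $\sigma$ on which $f$ is nonsingular,

- the line through the segment misses the faces of $f(\sigma)$ of codimension two;
- neither $y(0)$ nor $y(1)$ lies on the hyperplane of a facet of $f(\sigma)$;
- $y(1)\in f(\sigma)$ implies $0\in f(\sigma)$.

Call such a simplex *active* if $\{t\in[0,1]:y(t)\in f(\sigma)\}$ is nonempty. This set is an interval $[t^-,t^+]$ of positive length. An endpoint in $(0,1)$ determines a unique facet.

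Consider the simplex across that facet. If $f$ is singular on it, or maps it to the same side of the facet's image as $\sigma$, we obtain a collision. Otherwise it is active, with an adjacent interval. In that case we call it $P(\sigma)$ or $S(\sigma)$, according as the endpoint is $t^-$ or $t^+$. In all other cases, $P$ and $S$ fix their argument.

Encode $\sigma_0$ by $0$. For active $\sigma$, put $V(\sigma)=\lfloor Kt^-\rfloor$, where the integer $K$ has polynomial length and is large enough to separate distinct endpoints. Put $V=0$ elsewhere.

An active simplex fixed by $S$ gives a zero or a collision. This covers terminal strings, and also the case $S(\sigma_0)=\sigma_0$. Violation (V1) cannot occur. Violation (V2) gives a collision either at a facet or at $y(0)$. Violation (V3) gives two simplices whose intervals overlap in their interiors, and hence a collision. Since every violation gives a collision, (i) follows. ■

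Composing the two reductions gives the following.

**COROLLARY 1** (Removal of ill conditioning) *From an injective grid function $f$, one can construct in polynomial time a grid function $\tilde f$, in a polynomially larger dimension, that satisfies* (1). *The exact zero of $f$ can be computed in polynomial time from any rational $x$ with $\|\tilde f(x)\|\le\frac12\|\tilde f(0)\|$.*

**COROLLARY 2** (Complementarity problems) *Suppose that a polynomial-time algorithm halves the residual of every grid function satisfying* (1). *Then the linear complementarity problem with a rational $\mathbf P$-matrix and rational data can be solved in polynomial time. The same holds for randomized algorithms.*

*Proof* By Ref. [10], this problem reduces in polynomial time to instances of UniqueEOPL with no violation. Apply Theorem 2(ii). ■

*Remark* By appending more identity coordinates, we may replace the constant $n$ in (1) by $n^t$ for any fixed rational $t>0$.

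*Remark* The situation is different under a uniform version of Clarke's condition. Suppose that every matrix in the convex hull $\mathcal A$ of the Jacobians of $f$ has singular values in $[\kappa^{-1},\kappa]$, and normalize $\|f(0)\|=1$.

If $\|f(x)\|>1/2$, put $v=f(x)/\|f(x)\|$. On the ball of radius $1/(8\kappa^3)$ about $x$, the gradients of $\|f\|$ lie within $1/(2\kappa)$ of the convex set $\mathcal A^Tv$. So their convex hull is at distance at least $1/(2\kappa)$ from $0$. Theorem 2.6 of Ref. [8] then halves the residual, with high probability, using $O(\kappa^8\log(2\kappa))$ function and gradient evaluations. Theorem 2 concerns what happens when the bounds hold for $f$ and its inverse but are not imposed on this convex hull.

## 5 CONCLUSION

For piecewise affine functions given by circuits, computing the inverse is UEOPL-complete. This remains true with Lipschitz constants at most $n$ and a constant relative accuracy.

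The result is a completeness theorem, so it rules out a polynomial-time algorithm only if UEOPL is intractable. Our functions have exponentially many pieces, and their Lipschitz bounds grow with the dimension. We leave open whether completeness holds with bounds independent of the dimension, and whether it holds for the special homeomorphisms that arise from $\mathbf P$-matrices.
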